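# The arithmetic of the contraction factor in derivative-free methods for multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity analysis of the algorithms `DFMOstrong` and `DFMOmax` of Liuzzi and Lucidi bounds the criticality of the whole list of non-dominated points by a multiple of the largest stepsize $\bar\Delta$. It assumes that a common descent direction is always among the search directions. We ask which power $\bar\Delta^{\omega}$ takes the place of this bound when only the coordinate directions are used. For strongly convex objectives, and a one-parameter setting of the two algorithms, the answer depends on the arithmetic nature of the factor $\theta$ that contracts the stepsize. The worst-case exponent is $\omega=\log p/(2\log p-\log a)$ if $\theta=a/p$ in lowest terms, and $\omega=1$ if and only if $\theta$ is transcendental. With $q$ objectives and any transcendental $\theta$, `DFMOmax` needs at most $\epsilon^{-2(q-1)-o(1)}$ evaluations to make all its points $\epsilon$-critical and to approximate the entire Pareto front within $\mathcal O(\epsilon^2)$. This exponent is optimal. With $\theta=1/2$, the worst-case cost in high dimension is at least nearly the square of this number.

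## 1 Introduction

Let $n,q\ge2$. The problem studied in this paper is

$$\min_{x\in\mathbb R^n}\ F(x)=(f_1(x),\dots,f_q(x))^\top, \tag{1}$$

where the $f_i$ are smooth but only their values are available to the algorithm.

Direct search and linesearch methods multiply a stepsize by a factor $\theta\in(0,1)$ whenever an exploration fails. For a single objective, the arithmetic nature of $\theta$ has a known and limited role. The convergence theory of pattern search takes $\theta$ rational so that the iterates lie on lattices [17], and in [1] it is shown that rationality cannot be dropped from that theory. Under a sufficient decrease condition the issue disappears. For every $\theta$, a failed exploration bounds the gradient by a multiple of the stepsize [12], and the worst-case complexity is $\mathcal O(\epsilon^{-2})$ [18].

For several objectives, *a posteriori* methods maintain a list of non-dominated points [3,6,15]. The cone of common descent directions can be arbitrarily narrow, so Pareto criticality is proved by assuming asymptotically dense directions (see [7] for a recent account). In [5], a complexity of order $\epsilon^{-2q}$, multiplied by a number of linked sequences, is proved under the assumption that the poll set contains a common descent direction comparable with the steepest one. It is noted in [5, Remark 3.1] that the coordinate directions can violate this assumption even for two squared distances. Methods that use derivatives are analyzed in [4,13]. For strongly convex problems, the cost of tracing the front by Newton steps over a grid of weights is studied in [2].

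In [14], Liuzzi and Lucidi introduce the linesearch methods `DFMOstrong` and `DFMOmax`. Under the assumption of [5], which is Assumption 3 in [14], their analysis of `DFMOstrong` rests on the estimate

$$\Gamma(X_k)\le C\,\bar\Delta_{k+1}. \tag{2}$$

Here $\Gamma(X_k)$ is the largest criticality measure in the list and $\bar\Delta_k$ is the largest stepsize. They deduce that the set $K_\epsilon=\{k:\Gamma(X_k)>\epsilon\}$ has $\mathcal O(\epsilon^{-2q})$ elements. Their evaluation bounds contain a further factor that is not estimated: the size $L(\epsilon)$ of the list for `DFMOstrong`, and the number of linked sequences for `DFMOmax`. The factor $\theta$ appears only in the constants.

### 1.1 Our contribution and structure of the paper

We ask for the best exponent $\omega(\theta)$ with which an estimate like (2) holds for the $2n$ coordinate directions, with no assumption on common descent. For strongly convex objectives we obtain three results.

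1. The exponent is $\log p/(2\log p-\log a)$ for $\theta=a/p$ in lowest terms. It is smaller than $1$ for every algebraic $\theta$ and equal to $1$ for every transcendental $\theta$ (Proposition 9).
2. We bound $|K_\epsilon|$, $L(\epsilon)$ and the number of evaluations, with no unknown factor (Proposition 5). For transcendental $\theta$, `DFMOmax` approximates the entire front at a cost whose exponent is optimal on every non-degenerate problem (Corollary 1).
3. If $1/\theta$ is an integer, the worst-case exponent of the cost is strictly larger, even from a single starting point (Proposition 10).

For instance, when $n=q=2$, `DFMOmax` with $\theta=0.5$ may need order $\epsilon^{-3}$ evaluations. With $\theta=0.49$ it needs $\mathcal O(\epsilon^{-2.62})$, and with $\theta=1/e$ at most $\epsilon^{-2-o(1)}$.

The reason is that the list can imitate, up to a second-order error, any short path made of the steps $\theta^i$ used so far. The endpoints of these paths are values of integer polynomials at $\theta$. Algebraic relations make many of them coincide.

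Section 2 collects notation and two general estimates. Section 3 describes the algorithms and proves the upper bounds. Section 4 proves the lower bounds on the criticality measure, and Section 5 treats integer $1/\theta$. Section 6 summarizes the results and their limits.

## 2 Notations and preliminary material

We write $u\leqq v$ if $u_i\le v_i$ for all $i$, and $\mathbf 1$ for the vector of ones. A point $x$ *covers* $y$ if $F(x)\leqq F(y)$. It *dominates* $y$ if, in addition, $F(x)\ne F(y)$. A *Pareto optimizer* is a point dominated by no point of $\mathbb R^n$. The norm $\|\cdot\|$ is Euclidean, $D=\{\pm e_1,\dots,\pm e_n\}$, and

$$\beta=1/\theta .$$

The following assumptions are in force throughout.

**Assumption 1.** Each $f_i$ is $\sigma$-strongly convex, with $\sigma>0$, and has an $L_{\max}$-Lipschitz gradient.

**Assumption 2.** The initial list $X_0$ is a finite nonempty set of mutually non-dominated points. These points and the minimizers of the $f_i$ have norm at most $R$, where $R\ge1$.

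Every point $y$ is covered by a Pareto optimizer, namely a minimizer of $\sum_i f_i$ over the compact set of points covering $y$. Every Pareto optimizer $s$ satisfies $\sum_i\lambda_i\nabla f_i(s)=0$ for some $\lambda$ in the unit simplex.

Let $\mathcal B$ be the closed ball about the origin of radius $R_1=R+2R\sqrt{L_{\max}/\sigma}$. By the two assumptions,

$$f_i(y)\le f_i(x)\ \text{ for some } i \text{ and some } x\in X_0\quad\Longrightarrow\quad y\in\mathcal B. \tag{3}$$

In particular, $\mathcal B$ contains all Pareto optimizers. On $\mathcal B$ the gradients have norm at most $G=L_{\max}(R_1+R)$, and each $f_i$ varies by at most $\Omega=2GR_1$.

The letter $C$ denotes positive constants that may change from line to line. They depend on $n,q,\sigma,L_{\max},R$, on the parameters of the algorithm and on the exponents in the statement at hand. They do not otherwise depend on $F$ or $X_0$.

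As in [10,14], we use the criticality measures

$$\mu(x)=-\min_{\|d\|\le1}\max_i\nabla f_i(x)^\top d,\qquad \Gamma(X)=\max_{x\in X}\mu(x).$$

The error of a finite set $X$ as an approximation of the entire front is measured by the additive indicator of [19],

$$E(X)=\sup_{y\in\mathbb R^n}\ \min_{x\in X}\ \max_i\ \big(f_i(x)-f_i(y)\big).$$

The supremum may be restricted to Pareto optimizers. Hence $0\le E(X)\le\Omega$ for nonempty $X\subset\mathcal B$.

**Lemma 1.** *If the points of $X$ are mutually non-dominated, then $\Gamma(X)^2\le2L_{\max}E(X)$.*

*Proof.* Let $x\in X$, let $d$ attain the minimum defining $\mu(x)$, and put $y=x+\mu(x)d/L_{\max}$. Then $F(y)\leqq F(x)-\frac{\mu(x)^2}{2L_{\max}}\mathbf 1$. Some $x'\in X$ satisfies $F(x')\leqq F(y)+E(X)\mathbf 1$. This point would dominate $x$ if $E(X)<\mu(x)^2/(2L_{\max})$. ∎

The next estimate replaces the hypervolume argument of [5,14] for points that are already close to the front. Counting cells along diagonals is a standard device for approximate Pareto sets, see [16].

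**Proposition 1.** *Let $\nu>0$, $\eta\ge0$ and $Y\subset\mathcal B$. Suppose that all distinct $y,y'\in Y$ satisfy*

$$\|F(y)-F(y')\|_\infty\ge\nu,\qquad \min_i\big(f_i(y)-f_i(y')\big)\le\eta .$$

*Then $|Y|\le(4\Omega/\nu+1)^{q-1}(2\eta/\nu+2)$.*

*Proof.* The vectors $(f_i(y)-f_q(y))_{i<q}$ lie in a cube of side $2\Omega$. Cover it by at most $(4\Omega/\nu+1)^{q-1}$ cubes of side $\nu/2$. If distinct $y,y'$ fall in the same small cube, every component of $F(y)-F(y')$ is within $\nu/2$ of the last one. The hypotheses then give

$$\nu/2\le|f_q(y)-f_q(y')|\le\eta+\nu/2 .$$

Thus each small cube receives at most $2\eta/\nu+2$ points. ∎

## 3 `DFMOstrong` and `DFMOmax` with coordinate directions

The algorithms of [14] have a contraction factor $\theta$, an expansion parameter $\delta$, a sufficient decrease parameter $\gamma\in(0,1)$, and a parameter $c$ that keeps trial steps above $c$ times the largest stepsize. We study the setting

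$$D_k=D,\qquad \delta=\theta,\qquad c=1,$$

with all initial stepsizes equal to $1$. The value $c=1$ is the endpoint of the range $c\in(0,1)$ given in [14]. It makes all directions start from the same step, so that one stepsize per point suffices. We read the insertion loops of [14] as running over the newly accepted points, so that no point is listed twice. The algorithms then take the following form.

**Acceptance.** A trial point $y$, generated with step $t$, is *accepted* if for every $x$ in the current set there is an index $i$ with

$$f_i(y)\le f_i(x)-\gamma t^2. \tag{4}$$

An accepted point joins the current set at once.

**Exploration from $x$ with step $\alpha$.** Set $y=x$. For each $d\in D$ in turn, test $y+td$ for $t=\alpha,\beta\alpha,\beta^2\alpha,\dots$ until the first rejection, and then move $y$ to the last point accepted along $d$, if there is one. The exploration *fails* if it accepts no point.

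**Iteration $k$ of `DFMOstrong`.** Explore from every point of $X_k$ with step $\bar\Delta_k$, where $\bar\Delta_0=1$. If all explorations fail, set $\bar\Delta_{k+1}=\theta\bar\Delta_k$. Otherwise, $\bar\Delta_{k+1}$ is the largest step accepted during the iteration.

**Iteration $k$ of `DFMOmax`.** Select a point of $X_k$ with the largest stepsize $\bar\Delta_k$, and explore from it with this step. If the exploration fails, multiply the stepsize of that point by $\theta$. Otherwise, each new point receives as its stepsize the largest step accepted during the exploration.

In both cases the current set is $X_k$ at the start of iteration $k$, and $X_{k+1}$ consists of its non-dominated points at the end. Orders of exploration and ties are arbitrary.

Every initial or accepted point is covered by a point of the current set at all later times. In particular, $E(X_k)$ is nonincreasing.

### 3.1 Preliminary results

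All steps are integer powers of $\theta$. For $j\ge0$, define

$$k_j=\min\{k:\bar\Delta_k<\theta^j\},\qquad Z_j=X_{k_j},$$

and put $k_{-1}=0$, $Z_{-1}=X_0$. The iterations $k_{j-1}\le k<k_j$ form *stage $j$*.

**Lemma 2.** *For both algorithms and every $j\ge0$:*

*(i) the points accepted before iteration $k_j$ lie in $\mathcal B$, and their images are at mutual $\infty$-distance at least $\gamma\theta^{2j}$;*

*(ii) $k_j$ is finite;*

*(iii) for every $x\in Z_j$ and $d\in D$ there is $x'\in Z_j$ such that*

$$F(x')\leqq F(x+\theta^jd)+\gamma\theta^{2j}\mathbf 1. \tag{5}$$

*Proof.* Before iteration $k_j$ all trial steps are at least $\theta^j$. By the covering property, an accepted point satisfies (4) with respect to every initial or previously accepted point $x$. Together with (3), this proves (i).

By (i), only finitely many points are accepted before $k_j$. Hence every exploration terminates. After the last acceptance, each iteration contracts $\bar\Delta_k$ (for `DFMOstrong`) or the largest of finitely many stepsizes (for `DFMOmax`). This proves (ii).

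For (iii), we claim that an exploration from $x$ with step $\theta^j$ has failed before iteration $k_j$. For `DFMOstrong` this happens at iteration $k_j-1$. For `DFMOmax`, the point $x$ entered the list with a stepsize at least $\theta^j$ and now has a smaller one, which gives the claim. In a failed exploration the base point does not move. So $x+\theta^jd$ was rejected, and (5) holds for some point $x'$ of the set current at that time. Replace $x'$ by a point of $Z_j$ that covers it. ∎

The point $x'$ in (5) need not be $x+\theta^jd$. Nevertheless, (5) can be iterated along a path, and the resulting error is quadratic in the length of the path.

**Proposition 2.** *Let $s$ be a Pareto optimizer and $0\le i\le j$. There is $x_0\in Z_i$ with $\|x_0-s\|\le C\theta^i$ that has the following property. Take any integers $i\le i_0\le\dots\le i_{N-1}\le j$ and any $d_0,\dots,d_{N-1}\in D$, and put*

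$$z=x_0+\sum_{t<N}\theta^{i_t}d_t,\qquad \ell=\theta^i+\sum_{t<N}\theta^{i_t}.$$

*Then some $x\in Z_j$ satisfies*

$$F(x)\leqq F(s)+\big(G\|z-s\|+C\ell^2\big)\mathbf 1 .$$

*Proof.* Take $\lambda$ in the unit simplex with $\sum_l\lambda_l\nabla f_l(s)=0$. Let $\varphi(x)=\lambda^\top(F(x)-F(s))$ and $M=L_{\max}/2+\gamma$. The function $\varphi$ is $\sigma$-strongly convex, has an $L_{\max}$-Lipschitz gradient, and attains its minimum value $0$ at $s$. Therefore

$$\tfrac\sigma2\|x-s\|^2\le\varphi(x)\le\tfrac{L_{\max}}2\|x-s\|^2,\qquad \sigma\|x-s\|\le\|\nabla\varphi(x)\|\le2\sqrt{M\varphi(x)}. \tag{6}$$

Let $x_0$ minimize $\varphi$ over $Z_i$. By (5), for all $d\in D$,

$$\varphi(x_0)\le\varphi(x_0+\theta^id)+\gamma\theta^{2i}\le\varphi(x_0)+\theta^i\nabla\varphi(x_0)^\top d+M\theta^{2i}.$$

As in the single-objective argument of [12], this gives $\|\nabla\varphi(x_0)\|\le\sqrt nM\theta^i$. By (6), both $\|x_0-s\|$ and $\sqrt{\varphi(x_0)}$ are at most $C\theta^i$.

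Put $\nu_t=\theta^{i_t}$. For $t=0,\dots,N-1$, choose $\bar x_t\in Z_{i_t}$ covering $x_t$. Then let $x_{t+1}\in Z_{i_t}$ be the point given by (5) for $\bar x_t$ and $d_t$. For every $l$,

$$f_l(x_{t+1})\le f_l(\bar x_t)+\nu_t\nabla f_l(\bar x_t)^\top d_t+M\nu_t^2. \tag{7}$$

We first show that these points stay near $s$. Averaging (7) with the weights $\lambda_l$ and using (6), we get

$$\sqrt{\varphi(x_{t+1})}\le\sqrt{\varphi(\bar x_t)}+\sqrt M\,\nu_t\le\sqrt{\varphi(x_t)}+\sqrt M\,\nu_t .$$

Hence $\sqrt{\varphi(\bar x_t)}\le C\ell$, and so $\|\bar x_t-s\|\le C\ell$, for all $t$.

We may now replace $\nabla f_l(\bar x_t)$ by $\nabla f_l(s)$ in (7). Since $\nu_t\le\ell$,

$$f_l(x_{t+1})\le f_l(x_t)+\nu_t\nabla f_l(s)^\top d_t+C\ell\nu_t .$$

Moreover, $f_l(x_0)\le f_l(s)+\nabla f_l(s)^\top(x_0-s)+C\ell^2$. Summing these inequalities gives

$$f_l(x_N)\le f_l(s)+\nabla f_l(s)^\top(z-s)+C\ell^2,\qquad l=1,\dots,q.$$

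Any $x\in Z_j$ covering $x_N$ has the required property. ∎

It remains to see how close to $s$ a short path can end. For an integer polynomial $P(t)=\sum_uP_ut^u$, let

$$\|P\|_\beta=\sum_u|P_u|\beta^u .$$

This norm is submultiplicative, and $\beta^{\deg P}\le\|P\|_\beta$ for $P\neq0$. The zero polynomial is given degree $0$.

**Definition 1.** The factor $\theta$ *has order* $b\ge0$ if there is a constant $C$ with the following property. For all $\xi\in\mathbb R$ and $T\ge1$, some integer polynomial $P$ satisfies

$$\beta^{\deg P}\le T,\qquad \|P\|_\beta\le|\xi|+CT,\qquad |\xi-P(\beta)|\le CT^{-b}.$$

Part (ii) of the next proposition is a quantitative use of a classical idea on sums of powers of a real number: a pigeonhole argument produces small nonzero values, and small values produce density (see [8,9]).

**Proposition 3.** *(i) If $\theta=a/p$ in lowest terms, then $\theta$ has order $b=\log a/\log\beta$.*

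*(ii) Let $g\ge1$ be an integer. If $\theta$ is not a root of a nonzero integer polynomial of degree at most $g$, then $\theta$ has every order $b\in[0,g)$.*

*Proof.* (i) Let $K=\lfloor\log_\beta T\rfloor$. Every number $N/a^K$, with $N\in\mathbb Z$, can be written as $\sum_{u=0}^KP_u\beta^u$ with integer coefficients and $0\le P_u<a$ for $u\ge1$. Indeed, for $K\ge1$ choose $P_K$ with $P_Kp^K\equiv N\pmod a$. Then $N/a^K-P_K\beta^K\in a^{-(K-1)}\mathbb Z$, and induction applies.

Take $N=\lfloor a^K\xi\rfloor$. The error is at most $a^{-K}=\beta^{-bK}\le\beta^bT^{-b}$. The sum $S=\sum_{u\ge1}P_u\beta^u$ is at most $a\beta T/(\beta-1)$, and $|P_0|\le|\xi|+1+S$. This proves (i).

(ii) The hypothesis holds for $\beta$ as well. Let $A=\sum_{u=0}^g\beta^u>2$, and fix a positive integer $H$ with $AH^{-g}<(AH)^{-b}$. Put $\Lambda=AH$. The $(H+1)^{g+1}$ polynomials of degree at most $g$ with coefficients in $\{0,\dots,H\}$ take distinct values at $\beta$, all in $[0,\Lambda]$. The difference $Q$ of two of them therefore satisfies

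$$\|Q\|_\beta\le\Lambda,\qquad 0<\rho:=Q(\beta)\le AH^{-g}<\Lambda^{-b}\le1 .$$

Let $K=\lfloor\log_\Lambda T\rfloor$. Expanding the fractional part of $\xi$ greedily in the powers of $\rho$, we find integers $0\le N_l\le1/\rho$ such that

$$0\le\xi-\lfloor\xi\rfloor-\sum_{l=1}^KN_l\rho^l<\rho^K\le\Lambda^bT^{-b}.$$

Take $P=\lfloor\xi\rfloor+\sum_{l=1}^KN_lQ^l$. Then $\beta^{\deg P}\le\Lambda^K\le T$ and $\|P\|_\beta\le|\xi|+1+2T/\rho$. Since $\rho$ and $\Lambda$ do not depend on $\xi$ or $T$, the proof is complete. ∎

We can now prove the estimate that replaces (2).

**Proposition 4.** *Let $\theta$ have order $b$, and put $\omega=(b+1)/(b+2)$. For both algorithms, $E(Z_j)\le C\theta^{2\omega j}$ for all $j\ge-1$. Consequently, at every iteration,*

$$E(X_k)\le C\bar\Delta_k^{2\omega},\qquad \Gamma(X_k)\le C\bar\Delta_k^{\omega}.$$

*Proof.* The case $j=-1$ follows from $E(X_0)\le\Omega$. For $j\ge0$, put

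$$\alpha=\theta^j,\qquad T=\alpha^{-1/(b+2)},\qquad K=\lfloor\log_\beta T\rfloor\le j,\qquad i=j-K .$$

Then $\theta^i\le\alpha T$. Fix a Pareto optimizer $s$, and let $x_0\in Z_i$ be given by Proposition 2. The numbers $\xi_l=(s-x_0)_l/\alpha$ are at most $CT$ in absolute value. Definition 1 provides polynomials $P^1,\dots,P^n$ of degree at most $K$ with

$$\|P^l\|_\beta\le CT,\qquad|\xi_l-P^l(\beta)|\le CT^{-b}.$$

We build a path from their coefficients. For $u=K,K-1,\dots,0$ and each $l$, make $|P^l_u|$ moves of length $\theta^{j-u}=\alpha\beta^u$ along $\operatorname{sign}(P^l_u)e_l$. In the notation of Proposition 2, $(z-x_0)_l=\alpha P^l(\beta)$. Thus $\|z-s\|\le C\alpha T^{-b}$ and $\ell\le C\alpha T$. The constants do not depend on $s$, so

$$E(Z_j)\le C\big(\alpha T^{-b}+\alpha^2T^2\big)=2C\alpha^{2\omega}.$$

If $\bar\Delta_k=\theta^{j+1}$ with $j\ge0$, then $k\ge k_j$ and $E(X_k)\le E(Z_j)$. If $\bar\Delta_k\ge1$, we use $E(X_k)\le\Omega$. The bound on $\Gamma$ follows from Lemma 1. ∎

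By Proposition 3, for $\theta=a/p$ in lowest terms we may take

$$\omega=\frac{\log p}{2\log p-\log a}. \tag{8}$$

For transcendental $\theta$ we may take $\omega$ arbitrarily close to $1$. In that case, a list built only with steps of length at least $\alpha$ approximates the front within $\alpha^{2-o(1)}$.

### 3.2 Worst-case complexity

Let $j_\epsilon$ be the first iteration at which

$$E(X_k)\le\epsilon^2/(2L_{\max}). \tag{9}$$

Since $E(X_k)$ is nonincreasing, Lemma 1 gives $\Gamma(X_k)\le\epsilon$ for *all* $k\ge j_\epsilon$. Thus $|K_\epsilon|\le j_\epsilon$. Let $Nf_\epsilon$ be the number of evaluations of $F$ made before iteration $j_\epsilon$, and let $L(\epsilon)=\max_{k\le j_\epsilon}|X_k|$.

**Proposition 5.** *Let $\omega$ be as in Proposition 4, let $0<\epsilon\le1/2$, and put*

$$W_\epsilon=\big(|X_0|+\epsilon^{\,2-2q/\omega}\big)\log(1/\epsilon).$$

*For both algorithms,*

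$$|K_\epsilon|\le j_\epsilon\le CW_\epsilon,\qquad L(\epsilon)\le|X_0|+C\epsilon^{-2(q-1)/\omega}.$$

*Moreover, $Nf_\epsilon\le CW_\epsilon$ for `DFMOmax`, and $Nf_\epsilon\le CL(\epsilon)W_\epsilon$ for `DFMOstrong`.*

*Proof.* By Proposition 4, there is $j\ge0$ with $\theta^{-j}\le C\epsilon^{-1/\omega}$ such that $Z_j$ satisfies (9). Hence $j_\epsilon\le k_j$.

Let $y,y'$ be accepted during stage $i$. Some $x\in Z_{i-1}$ satisfies $F(x)\leqq F(y')+E(Z_{i-1})\mathbf 1$. By (4) and the covering property, $f_l(y)<f_l(x)$ for some $l$. Therefore

$$\min_l\big(f_l(y)-f_l(y')\big)\le E(Z_{i-1}).$$

By Lemma 2(i), Proposition 1 applies to the points accepted during stage $i$, with $\nu=\gamma\theta^{2i}$ and $\eta=E(Z_{i-1})\le C\theta^{2\omega i}$. The number $A_j$ of points accepted before iteration $k_j$ thus satisfies

$$A_j\le C\sum_{i=0}^j\theta^{-2(q-1)i}\,\theta^{-2(1-\omega)i}\le C\theta^{-2(q-\omega)j}\le C\epsilon^{\,2-2q/\omega}.$$

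For $k\le k_j$, Proposition 1 also applies to $X_k\setminus X_0$, with $\nu=\gamma\theta^{2j}$ and $\eta=0$. This gives the bound on $L(\epsilon)$.

An accepted step joins two points of $\mathcal B$, so no stepsize exceeds $2R_1$. Put $J=j+1+\log_\beta(2R_1)\le C\log(1/\epsilon)$. Before iteration $k_j$, each point of `DFMOmax` undergoes at most $J$ failed explorations. Likewise, `DFMOstrong` performs at most $J$ consecutive iterations without an acceptance. In both cases,

$$k_j\le A_j+(|X_0|+A_j)J\le CW_\epsilon .$$

Finally, each exploration rejects exactly $2n$ trial points. So $Nf_\epsilon$ is at most $|X_0|+A_j+2nj_\epsilon$ for `DFMOmax`, and at most $|X_0|+A_j+2nj_\epsilon L(\epsilon)$ for `DFMOstrong`. ∎

We call problem (1) *non-degenerate* if the gradients $\nabla f_1,\dots,\nabla f_q$ are affinely independent at some Pareto optimizer. The front then has a piece of dimension $q-1$, and the usual covering argument bounds the size of any approximation from below.

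**Proposition 6.** *For every non-degenerate problem there is $c_F>0$ such that every finite set $X$ with $E(X)\le\eta$, where $\eta>0$, has at least $c_F\,\eta^{-(q-1)}$ points.*

*Proof.* For $\lambda,\lambda'$ in the unit simplex, let $s,s'$ minimize $\lambda^\top F$ and $\lambda'^\top F$. The vector $w=\sum_i(\lambda_i'-\lambda_i)\nabla f_i(s)$ is the gradient of $\lambda'^\top F$ at $s$. Hence

$$\sigma\|s-s'\|\le\|w\|\le L_{\max}\|s-s'\| .$$

The first inequality shows that $s$ depends continuously on $\lambda$. Affine independence is an open condition. So there are a nonempty relatively open subset $U$ of the simplex and $c_1>0$ such that $\min_i\lambda_i\ge c_1$ and $\|w\|\ge c_1\|\lambda'-\lambda\|$ for all $\lambda,\lambda'\in U$. By strong convexity,

$$(\lambda'-\lambda)^\top\big(F(s)-F(s')\big)\ge\sigma\|s-s'\|^2\ge\sigma c_1^2L_{\max}^{-2}\|\lambda'-\lambda\|^2 .$$

Thus $\|F(s)-F(s')\|\ge\sigma c_1^2L_{\max}^{-2}\|\lambda'-\lambda\|$ on $U$.

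For each $\lambda\in U$, some $x\in X$ satisfies $F(x)-F(s)\leqq\eta\mathbf 1$. Since $\lambda^\top(F(x)-F(s))\ge0$, we obtain $\|F(x)-F(s)\|_\infty\le\eta/c_1$. Therefore $U$ is the union of $|X|$ sets of diameter $\mathcal O(\eta)$. Comparing $(q-1)$-dimensional volumes gives the result. ∎

**Corollary 1.** *Let $\theta$ be transcendental. For every $\zeta>0$ there is $C$ such that, whenever $0<\epsilon\le1/2$ and $|X_0|\le\epsilon^{-2(q-1)}$:*

*(i) for both algorithms, $|K_\epsilon|$, $j_\epsilon$ and $L(\epsilon)$ are at most $C\epsilon^{-2(q-1)-\zeta}$;*

*(ii) $Nf_\epsilon\le C\epsilon^{-2(q-1)-\zeta}$ for `DFMOmax`, and $Nf_\epsilon\le C\epsilon^{-4(q-1)-\zeta}$ for `DFMOstrong`.*

*On each non-degenerate problem, with $X_0$ fixed, both $L(\epsilon)$ and the cost $Nf_\epsilon$ of `DFMOmax` equal $\epsilon^{-2(q-1)+o(1)}$. No method that evaluates the points it returns can reach (9) with a smaller exponent.*

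*Proof.* Take $\omega$ close enough to $1$ in Proposition 5. The last two assertions follow from Proposition 6 with $\eta=\epsilon^2/(2L_{\max})$. ∎

## 4 Lower bounds on the criticality measure

From now on we take $\sigma\le2\le L_{\max}$, so that squared distances satisfy Assumption 1.

### 4.1 Preliminary results

We construct problems for which a box of the lattice $h\mathbb Z^n$ cannot be improved by any lattice point. The box has many points, and one of them has criticality measure of order at least $\sqrt h$.

**Proposition 7.** *Let $m\ge1$ and $r\ge2$ be integers with $mr\le n$ and $m<q$. Put $c_0=1/(6m^2r)$, and let $0<h\le c_0^2/4$. There are objectives $f_i(x)=\|x-w_i\|^2$ with $\|w_i\|\le1/2$, and a set $B$ consisting of the points of $h\mathbb Z^n$ in a coordinate box centered at the origin, such that:*

*(i) $\max_i\big(f_i(y)-f_i(x)\big)\ge h^2$ for all $x\in B$ and $y\in h\mathbb Z^n\setminus\{x\}$;*

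*(ii) $|B|\ge(c_0/2)^{mr}\,h^{-m(2-2^{1-r})}$;*

*(iii) $\mu(x)\ge c_0\sqrt h/4$ for some $x\in B$.*

*Proof.* Define $v\in\mathbb R^r$ by $v_l=c_0h^{1-2^{1-l}}$. Its components decrease, and $v_{l+1}^2=c_0hv_l$. Hence

$$\tfrac94\sum_{u>l}v_u^2\le\tfrac94\,rc_0hv_l\le hv_l. \tag{10}$$

Split the first $mr$ coordinates of $x$ into blocks $x^1,\dots,x^m\in\mathbb R^r$. For $i\le m$, let $w_i$ equal $(2m+1)v$ in block $i$ and zero elsewhere. For $i>m$, let $w_i=-(w_1+\dots+w_m)$. All these vectors have norm at most $3m\sqrt{mr}\,c_0\le1/2$. Let $B$ consist of the $x\in h\mathbb Z^n$ that vanish outside the blocks and satisfy $|x^i_l|\le v_l/2$ for all $i,l$.

(i) Put $z=y-x$ and $t_i=v^\top z^i$. Let $S$ be the largest of the numbers $-t_1,\dots,-t_m,\sum_it_i$. These numbers have sum zero, so $S\ge0$. Moreover,

$$\sum_i|t_i|=\sum_it_i+2\sum_i\max\{-t_i,0\}\le(2m+1)S .$$

Since $f_i(y)-f_i(x)=\|z\|^2+2x^\top z-2w_i^\top z$, it follows that

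$$\max_i\big(f_i(y)-f_i(x)\big)\ge\|z\|^2+2x^\top z+2\sum_{i=1}^m|v^\top z^i| .$$

The right-hand side is a sum of contributions from the blocks and from the remaining coordinates. A remaining coordinate contributes the square of the corresponding entry of $z$. A block with $z^i=0$ contributes zero. If $z^i\ne0$, let $l$ be the index of its first nonzero entry. Using $|x^i_u|\le v_u/2$ and then (10), we see that the block contributes at least

$$(z^i_l)^2+v_l|z^i_l|+\sum_{u>l}\big((z^i_u)^2-3v_u|z^i_u|\big)\ \ge\ h^2+hv_l-\tfrac94\sum_{u>l}v_u^2\ \ge\ h^2 .$$

As $z\ne0$, this proves (i).

(ii) The coordinate $x^i_l$ takes at least $v_l/(2h)=(c_0/2)h^{-2^{1-l}}$ values. Multiply these bounds over $i$ and $l$.

(iii) We have $v_2=c_0\sqrt h\ge2h$. So $t=h\lfloor v_2/(2h)\rfloor$ is at least $v_2/4$, and $x=te_2$ belongs to $B$. The unit vector $d=(v_2e_1-v_1e_2)/\sqrt{v_1^2+v_2^2}$ is orthogonal to all the $w_i$. Since $v_1\ge v_2$, we obtain $\nabla f_i(x)^\top d=2x^\top d\le-t$ for every $i$. ∎

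The algorithms cannot leave a lattice if each of their steps is almost a multiple of its spacing.

**Definition 2.** Let $\kappa=\gamma/7$. A number $h>0$ is *$j$-resonant* if

$$\operatorname{dist}(\theta^i,h\mathbb Z)\le\kappa\theta^{2i},\qquad i=0,\dots,j .$$

**Proposition 8.** *Let $h\le1/576$ be $j$-resonant. There are $F$ and $X_0$ satisfying Assumptions 1 and 2 for which both algorithms give $Z_j=X_0$ and $\Gamma(Z_j)\ge\sqrt h/48$.*

*Proof.* Take the problem of Proposition 7 with $m=1$, $r=2$, so that $c_0=1/12$. Let $X_0$ consist of the points of $h\mathbb Z^n$ that no lattice point dominates. Such a point $x$ is not dominated by the origin. Hence $\|x-w_i\|\le\|w_i\|$ for some $i$, and $\|x\|\le1$. By parts (i) and (iii) of Proposition 7, $B\subseteq X_0$ and $\Gamma(X_0)\ge\sqrt h/48$. Every lattice point is covered by a point of $X_0$, because only finitely many lattice points cover it.

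As long as no point has been accepted, a trial point generated before iteration $k_j$ has the form $x+\theta^id$, with $x\in X_0$, $d\in D$ and $0\le i\le j$. It lies within $\kappa\theta^{2i}$ of a lattice point $y$. Both points have norm at most $5/2$, and on that ball the gradients have norm at most $6$. If $\hat x\in X_0$ covers $y$, then

$$f_l(x+\theta^id)\ge f_l(y)-6\kappa\theta^{2i}>f_l(\hat x)-\gamma\theta^{2i},\qquad l=1,\dots,q.$$

The trial point is therefore rejected, and $Z_j=X_0$. ∎

### 4.2 The worst-case exponent

Fix one of the two algorithms and the parameters $n,q,\sigma,L_{\max},R,\gamma$. Let $\Gamma_j^*$ be the supremum of $\Gamma(Z_j)$ over all $F$ and $X_0$ satisfying Assumptions 1 and 2, and over all runs. Define

$$\omega(\theta)=\sup\big\{\omega:\ \Gamma_j^*=\mathcal O(\theta^{\omega j})\ \text{ as } j\to\infty\big\}.$$

**Proposition 9.** *For both algorithms, the following hold.*

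*(i) If $\theta=a/p$ in lowest terms, then*

$$\omega(\theta)=\frac{\log p}{2\log p-\log a},$$

*and $C^{-1}\theta^{\omega(\theta)j}\le\Gamma_j^*\le C\theta^{\omega(\theta)j}$ for all large $j$.*

*(ii) If $\theta$ is algebraic of degree $g$, then $g/(g+1)\le\omega(\theta)<1$.*

*(iii) If $\theta$ is transcendental, then $\omega(\theta)=1$.*

*(iv) For every $\theta$, we have $\Gamma_j^*\ge\theta^j\exp(\sqrt j/C)$ for infinitely many $j$.*

*In particular, $\omega(\theta)=1$ if and only if $\theta$ is transcendental, and $\omega(\theta)=1/2$ if and only if $1/\theta$ is an integer. No choice of $\theta$ gives the linear bound $\Gamma_j^*=\mathcal O(\theta^j)$.*

*Proof.* The upper bounds on $\Gamma_j^*$ follow from Propositions 3 and 4 and Lemma 1. A rational $\theta$ gives the exponent (8), which is at least $1/2$. An algebraic $\theta$ of degree $g\ge2$ has every order $b<g-1$, so $\omega(\theta)\ge g/(g+1)$. A transcendental $\theta$ has every order, so $\omega(\theta)\ge1$.

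For the lower bounds, we apply Proposition 8 to the resonant numbers constructed in Proposition 11 of the Appendix. They satisfy $h\le\theta^j$, so $h\le1/576$ for large $j$. Part (i) of that proposition completes the proof of (i). Part (ii) gives (iv), hence $\omega(\theta)\le1$ for every $\theta$, which completes (iii). For algebraic $\theta$, part (iii) gives $\Gamma_j^*\ge\theta^j\exp(j/C)$ for infinitely many $j$. Hence $\omega(\theta)<1$. ∎

## 5 The special case of integer $1/\theta$

The lower bounds of Section 4 use a prepared initial list and concern accuracy at a given stepsize. When $1/\theta$ is an integer, the algorithms generate the bad points themselves from a single starting point. They must then pay for each of them.

**Proposition 10.** *Let $1/\theta$ be an integer, and suppose that $r=\lfloor n/(q-1)\rfloor\ge2$. For every sufficiently small $\epsilon>0$ there is a problem satisfying Assumptions 1 and 2, with $X_0=\{0\}$, on which each of the two algorithms has an iteration $k$ with*

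$$\Gamma(X_k)>\epsilon,\qquad |X_k|\ge C^{-1}\epsilon^{-(q-1)(4-2^{2-r})}.$$

*The same lower bound therefore holds for $L(\epsilon)$ and $Nf_\epsilon$.*

*Proof.* Put $m=q-1$, and let $c_0$ be as in Proposition 7. Let $j$ be the largest integer with $c_0\theta^{j/2}/4>\epsilon$, and put $h=\theta^j$. Then $h\le C\epsilon^2$. For small $\epsilon$, Proposition 7 provides a problem and a set $B$.

All steps used before iteration $k_j$ are integer multiples of $h$, so $Z_j\subset h\mathbb Z^n$. We claim that $B\subseteq Z_j$. Some point of $Z_j$ covers the origin, and by Proposition 7(i) it is the origin itself. Now suppose that $x\in B\cap Z_j$ and $x+hd\in B$, with $d\in D$. By (5), some $x'\in Z_j$ satisfies

$$F(x')\leqq F(x+hd)+\gamma h^2\mathbf 1 .$$

Since $\gamma<1$, Proposition 7(i) forces $x'=x+hd$. Every point of $B$ is reached from the origin by such moves, which proves the claim.

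Parts (ii) and (iii) of Proposition 7 now give the two inequalities for $k=k_j$. Finally, $\Gamma(X_k)>\epsilon$ implies $k<j_\epsilon$. ∎

The exponent $(q-1)(4-2^{2-r})$ is at least $3(q-1)$ and tends to $4(q-1)$ as $n$ grows. On the same problems, Corollary 1 gives the exponent $2(q-1)+o(1)$ for `DFMOmax` with a transcendental factor.

**Remark 1.** When $1/\theta$ is an integer, the rate $\theta^{j/2}$ also occurs on a single fixed problem. Let $n=q=2$, $X_0=\{0\}$, $\psi(x)=x_1(2-x_2)$, and

$$f_1(x)=\|x\|^2-\psi(x),\qquad f_2(x)=\|x\|^2+\psi(x).$$

Both Hessians have eigenvalues $1$ and $3$. For $h=\theta^j\le1/16$, let

$$B=\{x\in h\mathbb Z^2:\ 0\le2x_2\le x_1\le\sqrt h/2\}.$$

For $x\in B$ and a lattice point $y=x+z\ne x$, we have

$$\max_i\big(f_i(y)-f_i(x)\big)=\|y\|^2-\|x\|^2+|\psi(y)-\psi(x)|.$$

If $z_1=0$, this equals $z_2^2+2x_2z_2+x_1|z_2|\ge h^2$. If $z_1\ne0$, then $|\psi(y)-\psi(x)|\ge2h-(\|x\|^2+\|y\|^2)/2$, and the expression is at least $2h-\frac32\|x\|^2\ge h^2$. The argument of Proposition 10 therefore gives $B\subseteq Z_j$.

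The direction $-(x_1,2-x_2)$ is orthogonal to $\nabla\psi(x)$. After normalization, it shows that $\mu(x)\ge x_2$ on $B$. Taking $x_2=h\lfloor1/(4\sqrt h)\rfloor$ and $x_1=2x_2$, we obtain $\Gamma(Z_j)\ge\theta^{j/2}/8$ at every such stage.

## 6 Conclusions

Table 1 summarizes the results. The last column refers to `DFMOmax` started from one point. It counts the evaluations needed to reach (9), after which every point of every later list is $\epsilon$-critical.

| $\theta$ | $\omega(\theta)$ | worst-case $Nf_\epsilon$ |
|---|---|---|
| $1/p$ | $1/2$ | at least $C^{-1}\epsilon^{-(q-1)(4-2^{2-r})}$, if $r=\lfloor n/(q-1)\rfloor\ge2$ |
| $a/p$ in lowest terms | $\dfrac{\log p}{2\log p-\log a}$ | $\mathcal O\big(\epsilon^{\,2-2q/\omega(\theta)}\log(1/\epsilon)\big)$ |
| algebraic of degree $g\ge2$ | in $\big[\tfrac g{g+1},1\big)$ | at most $\epsilon^{-2(q-1)-2q/g-o(1)}$ |
| transcendental | $1$ | at most $\epsilon^{-2(q-1)-o(1)}$, optimal on non-degenerate problems |

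*Table 1. Worst-case bounds with the coordinate directions.*

The results have the following limits.

- They concern strongly convex objectives and the setting $c=1$, $\delta=\theta$. They do not replace the nonconvex bounds of [5,14].
- For algebraic irrational $\theta$, we bound $\omega(\theta)$ but do not determine it.
- Unless $1/\theta$ is an integer, our lower bounds on $\Gamma_j^*$ use initial lists that depend on $j$. We do not know whether the same exponents hold for a single starting point.
- The constants depend on $\theta$. A rational factor with a large denominator has an exponent close to $1$, but the gain may appear only at high accuracy.

## Appendix: A technical result

We use Dirichlet's theorem on simultaneous approximation [11, Chapter XI] in the following form. For real numbers $\xi_1,\dots,\xi_t$ and an integer $H\ge1$, there is an integer $1\le N\le H^t$ with $\operatorname{dist}(N\xi_l,\mathbb Z)\le1/H$ for all $l$.

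**Proposition 11.** *(i) Let $\theta=a/p$ in lowest terms, and let $\omega$ be given by (8). For every $j\ge0$ there is a $j$-resonant $h$ with $C^{-1}\theta^{2\omega j}\le h\le\theta^j$.*

*(ii) For every $\theta$, there are infinitely many $j$ that admit a $j$-resonant $h$ with $\theta^{2j}\exp(\sqrt j/C)\le h\le\theta^j$.*

*(iii) If $\theta$ is algebraic, (ii) holds with $\exp(j/C)$ in place of $\exp(\sqrt j/C)$.*

*Proof.* Suppose that integers $N\ge1$ and $K,j\ge0$ satisfy

$$\operatorname{dist}(N\beta^u,\mathbb Z)\le\beta^{-2K},\qquad u=0,\dots,K, \tag{11}$$

$$\kappa N\beta^{2K}\ge\beta^j. \tag{12}$$

Then $h=\theta^j/N$ is $j$-resonant. Indeed, (12) says that $h\le\kappa\theta^{2j}\beta^{2K}$. Let $0\le i\le j$ and $u=j-i$, so that $\theta^i=hN\beta^u$. If $u\le K$, then (11) gives

$$\operatorname{dist}(\theta^i,h\mathbb Z)\le h\beta^{-2K}\le\kappa\theta^{2j}\le\kappa\theta^{2i}.$$

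If $u>K$, then $\operatorname{dist}(\theta^i,h\mathbb Z)\le h\le\kappa\theta^{2j}\beta^{2u}=\kappa\theta^{2i}$.

(i) Let $b=\log a/\log\beta$. For every $K$, the integer $N=a^K=\beta^{bK}$ satisfies (11), with all distances equal to zero. Take the least $K$ for which (12) holds. Then $\beta^{(b+2)K}\le C\beta^j$, and

$$h=\theta^j\beta^{-bK}\ge C^{-1}\theta^{\,j(1+b/(b+2))}=C^{-1}\theta^{2\omega j}.$$

(ii) Given a large $K$ and an integer $N\ge1$ satisfying (11), let $j$ be the largest integer satisfying (12). Then $j\to\infty$ as $K\to\infty$, and

$$h=\theta^j/N>\kappa\theta\,\theta^{2j}\beta^{2K},\qquad j\le2K+\log_\beta N. \tag{13}$$

Dirichlet's theorem, applied to $\beta,\dots,\beta^K$, gives such an $N$ with $N\le\lceil\beta^{2K}\rceil^K$. Hence $j\le CK^2$, and (ii) follows from (13).

(iii) By (13), it is enough to satisfy (11) with $N\le C^K$, since then $j\le CK$. Let $\beta$ have degree $g$, and choose a positive integer $a$ such that $\chi=a\beta$ is an algebraic integer. Multiplication by $\chi$ acts on the basis $1,\chi,\dots,\chi^{g-1}$ through a fixed integer matrix. So there is $A\ge1$, independent of $K$, such that for $0\le u\le K$,

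$$a^K\beta^u=a^{K-u}\chi^u=\sum_{l<g}M_{u,l}\,\chi^l,\qquad M_{u,l}\in\mathbb Z,\qquad\sum_{l<g}|M_{u,l}|\le A^K .$$

Put $H=\lceil(A\beta^2)^K\rceil$. Dirichlet's theorem gives $1\le N'\le H^g$ with $\operatorname{dist}(N'\chi^l,\mathbb Z)\le1/H$ for all $l<g$. Then $N=a^KN'$ is at most $C^K$, and

$$\operatorname{dist}(N\beta^u,\mathbb Z)\le A^K/H\le\beta^{-2K},\qquad u=0,\dots,K .$$

This is (11), and the proof is complete. ∎
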